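# Conditioning by rare sources under unbounded constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moment constraints that have a finite mean and are unbounded in every direction. For them the $L$-divergence rate vanishes, and a false constraint admits no $L$-projection. We show that the empirical likelihood is then governed by the gauge of the convex hull of the sample. For Dirichlet priors under whose base measure the constraint function is bounded or has a Weibull-type density, we prove a local Sanov Theorem for Sources, at a sublinear speed, and a Conditional Limit Theorem. With a Gaussian base measure and a finite third moment of the data, the conditioned posterior concentrates on a projection defined by the covariance of the *prior*. We also determine what Empirical Likelihood estimates in a false model. Under Weibull-type tails it approaches a gauge projection. Under regularly varying tails with a fully supported limit measure, its limit points almost surely include every point of the model visible from the true moment. For Gaussian data and affine models it converges at the exact rate $(\log n)^{-1/2}$, with an explicit mixed normal limit.

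## 1. Introduction

In the $\beta$-problem one is given a type and a set of sources, and has to select a source. On a finite alphabet Grendár [11] showed that the posterior, conditioned on a rare set, singles out the $L$-projection. Grendár and Judge [12] developed this into a Bayesian justification of Empirical Likelihood (EL) in misspecified models.

The argument needs an $L$-projection to exist. For a false constraint on a mean vector, or for invalid instruments, with data of full support, there is none. Schennach [24] proved that with unbounded constraints a misspecified EL estimator is not $\sqrt n$-consistent for any value. Her theorem leaves open whether the estimator converges, to what, and how fast. One would also like to know whether Bayes's Theorem still supports it.

We address these questions for integrable constraints that are unbounded in every direction. A source can then meet a false constraint by moving a small mass far away, either to extreme observations or to unobserved letters. EL can use only the first option, while the posterior uses both. The Sanov Theorem below prices the two, with no regularity assumption on the tails of the true source.

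Section 2 fixes notation, and Section 3 recalls the bounded case. Section 4 contains the Gauge Theorem, the Sanov Theorem ($L$ST) and the Conditional Limit Theorem ($L$CoLT). Section 5 finds the limits of EL and compares them with those of the posterior. Related work and limitations are collected in the EndNotes.

## 2. Terminology and notation

Let $X_1,X_2,\dots$ be drawn independently from a source $r$ on a Polish alphabet $\mathcal X$, and let $\nu^n$ be the type of the first $n$ letters. Let $u:\mathcal X\to\mathbb R^k$ be measurable, and put $U_i\triangleq u(X_i)$. The standing assumption is

**(U)** $E|U_1|<\infty$, and $P(e\cdot U_1>t)>0$ for every unit vector $e$ and every $t$.

All constructions commute with translations of $u$, so we take $EU_1=0$.

The linear family is $\mathcal L(a)\triangleq\{q:\int u\,dq=a\}$. A model is a union $\bigcup_{a\in A}\mathcal L(a)$ with $A\subset\mathbb R^k$ closed and nonempty. It is *rare*, or misspecified, if $0\notin A$.

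The $L$-projection of $p$ on a set of sources minimizes the information divergence $I(p\|q)$ over $q$ in the set. Projecting $\nu^n$ on those members of $\mathcal L(a)$ that live on the sample gives minus the log empirical likelihood ratio [16]:
$$
\ell_n(a)\triangleq\inf\Big\{-\sum_{i=1}^n\log(nq_i):\ q_i>0,\ \sum q_i=1,\ \sum q_iU_i=a\Big\}.
$$
The EL estimate $\hat a_n$ is any measurable minimizer of $\ell_n$ over $A$; cf. [18].

The *gauge* of a compact convex set $K$ with $0$ in its interior is $\|a\|_K\triangleq\inf\{t>0:a\in tK\}$. It is subadditive but need not be symmetric. Put
$$
K_n\triangleq\operatorname{conv}\{U_1,\dots,U_n\},\qquad \rho_n\triangleq\min_{|e|=1}\max_{i\le n}e\cdot U_i,\qquad R_n\triangleq\max_{i\le n}|U_i|,\qquad v_n\triangleq \frac n{\rho_n}.
$$
The sample is almost surely dense in the support of $U_1$. So (U) and Dini's theorem give $\rho_n\to\infty$, and integrability gives $R_n=o(n)$. Hence $v_n\to\infty$ and $v_n=o(n)$, almost surely.

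Write $\|\cdot\|_n$ for the gauge of $K_n$, and let $K_n^\circ\triangleq\{\lambda:\lambda\cdot U_i\le1,\ i\le n\}$. For large $n$,
$$
\|a\|_n=\max_{\lambda\in K_n^\circ}\lambda\cdot a,\qquad |\lambda|\le\frac1{\rho_n}\ \text{ on }K_n^\circ,\qquad \frac{|a|}{R_n}\le\|a\|_n\le\frac{|a|}{\rho_n}.\tag{1}
$$

Positive constants $c,C$ may change from line to line, and $\Rightarrow$ denotes convergence in distribution.

## 3. Conditioning by rare sources: bounded constraints

On a finite alphabet, with a uniform prior, the posterior probability of an open set $\mathcal Q$ of sources decays exponentially, with rate $\inf_{q\in\mathcal Q}I(r\|q)$; see [11] and [8]. The corresponding large deviation principle for Dirichlet priors on a compact alphabet is proved in [9]. Under a support condition, the $L$-projection of $r$ on $\mathcal L(a)$ lies in the $\varLambda$-family $r/[1-\theta\cdot(u-a)]$; see [11].

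Under (U) this description is void. The convex hull of the range of $u$ is $\mathbb R^k$, so for each $t\in(0,1)$ there is $q'\in\mathcal L(a/t)$. The source $q=(1-t)r+tq'$ belongs to $\mathcal L(a)$, and $I(r\|q)\le-\log(1-t)$. Thus the rate is zero for every $a$, and for $a\ne0$ it is not attained. Moreover, $1-\theta\cdot(u-a)$ is $r$-almost surely positive only when $\theta=0$.

## 4. Conditioning by rare sources: unbounded constraints

In the proofs of this section the data sequence is fixed. It is taken from the event of probability one on which $\rho_n\to\infty$, $R_n=o(n)$, the sample mean $\bar U_n$ tends to $0$, and the averages of $|U_i|1\{|U_i|>M\}$ converge to their expectations for $M=0,1,\dots$. On this event
$$
\eta_n\triangleq\frac1n\sum|U_i|\min\Big(1,\frac{|U_i|}{\rho_n}\Big)\to0,\qquad \epsilon_n\triangleq|\bar U_n|+\sqrt{\eta_n}\to0 .
$$
Put $t_n\triangleq1-\epsilon_n$. Throughout, $n$ is sufficiently large.

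### 4.1 The $L$-projection of the type

**Lemma 1.** *For every $\lambda\in K_n^\circ$,*
$$
\sum_i\log(1-t_n\lambda\cdot U_i)\ge-\epsilon_nn|\lambda|.
$$

*Proof.* For $y\le1$,
$$
\log(1-t_ny)\ge-t_ny-\frac{t_n^2y^2}{1-t_ny}\ge-t_ny-\frac{\min(y^2,|y|)}{\epsilon_n}.
$$
By (1), the sum is therefore at least $-n|\lambda|(|\bar U_n|+\eta_n/\epsilon_n)$. Finally, $\eta_n/\epsilon_n\le\sqrt{\eta_n}$. $\square$

**Gauge Theorem.** *Assume (U). Almost surely, uniformly for $a$ in bounded sets,*
$$
\ell_n(a)=n\|a\|_n+o(v_n).
$$

*Proof.* Let $q$ be feasible, and let $\lambda$ attain the maximum in (1). By Jensen's inequality,
$$
\frac1n\sum\log\big[nq_i(1-t_n\lambda\cdot U_i)\big]\le\log(1-t_n\lambda\cdot a)\le-t_n\|a\|_n .
$$
With Lemma 1 this gives, for all $a\in\mathbb R^k$,
$$
\ell_n(a)\ge(1-\epsilon_n)\,n\|a\|_n-\epsilon_nv_n.\tag{2}
$$

Conversely, let $|a|\le C$ and $t=(\|a\|_n+|\bar U_n|/\rho_n)/(1-\|a\|_n)$. Then $\|(1+t)a-\bar U_n\|_n\le t$. Hence $(1+t)a-\bar U_n=\sum w_iU_i$ with $w_i\ge0$ and $\sum w_i=t$. The weights $q_i=(n^{-1}+w_i)/(1+t)$ are feasible, so
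$$
\ell_n(a)\le nt=n\|a\|_n+O\big(v_n(|\bar U_n|+1/\rho_n)\big).\qquad\square
$$

The theorem extends to nonlinear estimating functions.

**Corollary.** *Let $\Theta$ be a compact metric space. Let $\psi(x,\theta)\in\mathbb R^k$ be continuous in $\theta$, have an $r$-integrable envelope, and satisfy (U) for each $\theta$. Put $m(\theta)=E\psi(X_1,\theta)$. Then the Gauge Theorem holds for $u=\psi(\cdot,\theta)-m(\theta)$ and $a=-m(\theta)$, uniformly in $\theta$.*

*Proof.* It suffices that $\bar U_n$, $1/\rho_n$ and $\eta_n$ tend to zero uniformly. For $\bar U_n$ this is the uniform law of large numbers. Given $M$, each pair $(\theta,e)$ has a neighbourhood on the whole of which $e\cdot u(X_1)>M$ with positive probability. A finite cover gives $\inf_\theta\rho_n\to\infty$. The envelope then controls $\eta_n$. $\square$

### 4.2 Sources supported by the sample

Let $E_1,\dots,E_n$ be independent standard exponential variables. Put $S\triangleq\sum E_i$ and $B\triangleq\sum E_iU_i/S$. The weights $E_i/S$ are uniform on the simplex and independent of $S$; this is the Bayesian bootstrap [22]. A surjective linear image of a uniform law on a convex body has a log-concave density [17]. Let $f_n$ be this density for $B$.

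**Lemma 2.**

(a) *For fixed $C,\delta>0$ and large $n$, $P(|B-b|<\delta)\ge\frac12e^{-n\|b\|_n}$ whenever $|b|\le C$.*

(b) *$f_n(b)\ge\exp\{-n\|b\|_n-o(v_n)\}$, uniformly on bounded sets.*

(c) *With $\epsilon_n'\triangleq\epsilon_n+1/v_n$, for all $b\in\mathbb R^k$ and $\lambda\in K_n^\circ$,*
$$
f_n(b)\le Cv_n^{2k}\exp\{-n\lambda\cdot b+\epsilon_n'n|\lambda|(1+|b|)\}.
$$

*Proof.* (a) Write $b=\sum w_iU_i$ with $w_i\ge0$ and $\sum w_i=\|b\|_n$. The event $\{E_i\ge nw_i\text{ for all }i\}$ has probability $e^{-n\|b\|_n}$. By lack of memory, given this event $B$ is distributed as
$$
\frac{b+n^{-1}\sum E_iU_i}{\|b\|_n+n^{-1}\sum E_i}.
$$
The vector $n^{-1}\sum E_iU_i$ has mean $\bar U_n\to0$ and total variance at most $R_nn^{-2}\sum|U_i|\to0$. Also $\|b\|_n\le C/\rho_n\to0$. So the ratio differs from $b$ by $o_P(1)$, uniformly in $b$.

(b) Apply (a) to the $2^k$ open balls of radius $\delta$ centred at $b+\delta(\pm1,\dots,\pm1)$. Each contains a point at which
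$$
f_n\ge c_\delta\exp\{-n\|b\|_n-\delta\sqrt k\,v_n\}.
$$
There is one such point in each open orthant about $b$, so $b$ lies in their convex hull. Log-concavity gives the same bound at $b$, and $\delta$ is arbitrary.

(c) We first show that for every real $x$,
$$
P(\lambda\cdot B\ge x)\le\exp\{-nt_nx+\epsilon_nn|\lambda|\}.\tag{3}
$$
Only $0<x\le1$ needs proof. Apply the exponential Markov inequality to $\sum E_i(\lambda\cdot U_i-x)$, with parameter $t_n/(1-t_nx)$. It gives the bound $(1-t_nx)^n\prod(1-t_n\lambda\cdot U_i)^{-1}$, and Lemma 1 yields (3).

Now put $\delta_n=1/v_n$. By (b), $f_n\ge e^{-2v_n}$ on the unit ball. By log-concavity, $f_n\ge e^{-2}f_n(b)^{1-\delta_n}$ on the ball $O$ with centre $(1-\delta_n)b$ and radius $\delta_n$. Thus $f_n(b)^{1-\delta_n}\le Cv_n^kP(B\in O)$, and so $f_n(b)\le Cv_n^{2k}P(B\in O)$. Apply (3) with $x=\lambda\cdot b-\delta_n|\lambda|(1+|b|)$. $\square$

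The error in the exponent of (c) is proportional to $|\lambda|$. This allows the bound to be used at speeds slower than $v_n$.

### 4.3 Dirichlet prior

Let the source $q$ have a Dirichlet prior with finite base measure $H$. We assume one of the following.

**(B)** $u$ is bounded $H$-almost everywhere. The limiting case $H=0$ is allowed.

**(W)** The image of $H$ under $u$ has a positive continuous density $g$, with $-\log g(y)\sim N(y)^p$ as $|y|\to\infty$. Here $p>0$ and $N$ is a gauge.

A Gaussian image with covariance $\Sigma_H$ satisfies (W), with $p=2$ and $N(y)^2=y^\top\Sigma_H^{-1}y/2$.

By [7], the posterior is the law of the normalization of $\sum E_i\delta_{X_i}+G$. Here $G$ is an independent gamma random measure, whose atoms $w\delta_x$ form a Poisson process of intensity $w^{-1}e^{-w}\,dw\,H(dx)$. Put $T\triangleq G(\mathcal X)$ and $Z\triangleq\int u\,dG$. Then $\int u\,dq=(SB+Z)/(S+T)$, and this vector has the posterior density
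$$
h_n(a)\triangleq E\Big[\Big(1+\frac TS\Big)^kf_n\Big(\Big(1+\frac TS\Big)a-\frac ZS\Big)\Big].\tag{4}
$$

Under (B) define $J_n(a)\triangleq n\|a\|_n$ and $s_n\triangleq v_n$. Under (W) put $\kappa\triangleq p/(p+1)$ and
$$
\Phi(z)\triangleq\inf_{w>0}\{w+N(z/w)^p\}=c_pN(z)^\kappa,\qquad c_p\triangleq(p+1)p^{-\kappa},
$$
and define
$$
J_n(a)\triangleq\min_{z}\big\{n\|a-z\|_n+n^\kappa\Phi(z)\big\},\qquad s_n\triangleq\min(v_n,n^\kappa).
$$
The part $z$ of the moment is supplied by one unobserved letter, and the rest by the extreme observations.

**Unbounded $L$ST.** *Assume (U), and (B) or (W). Almost surely, uniformly for $a$ in bounded sets,*
$$
\log h_n(a)=-J_n(a)+o(s_n).
$$
*Consequently, for every finite measure $\sigma$ with nonempty compact support $A$,*
$$
\log\int h_n\,d\sigma=-\min_AJ_n+o(s_n).
$$

If $\sigma$ is Lebesgue measure on a bounded open set, the integral is the posterior probability that $\int u\,dq$ lies in that set. For $a\neq0$, $J_n(a)$ is of exact order $s_n$ whenever $R_n=O(\rho_n)$.

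*Proof.* *Step 1: preliminaries.* The function $J_n$ is subadditive. Under (W), $J_n(y)\le\min\{v_n|y|,n^\kappa\Phi(y)\}$. Hence, in both cases, for each $\eta>0$ there is $M$ such that
$$
J_n(y)\le s_n(\eta+M|y|)\quad\text{for all }y.\tag{5}
$$
So the functions $J_n/s_n$ are locally bounded and equicontinuous. By compactness, the $\sigma$-measure of balls of fixed radius centred in $A$ is bounded away from zero. Therefore the second assertion follows from the first.

Note that $\log v_n=o(s_n)$. Lemma 2(c) with $\lambda=0$ then gives
$$
\sup f_n\le e^{o(s_n)}.\tag{6}
$$
For $0<\delta<1/2$, let $\Gamma\triangleq\{|S/n-1|\le\delta,\ T\le\delta n\}$. Its complement has probability at most $e^{-c_\delta n}$, and $E(1+T/S)^{2k}$ is bounded. By (6) and the Cauchy–Schwarz inequality, the complement contributes an exponentially small term to (4). This is negligible, because $s_n=o(n)$.

The law of $(T,Z)$ does not depend on $n$, so the argument of $f_n$ in (4) is $a+o_P(1)$. Lemma 2(b) gives
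$$
h_n(a)\ge\exp\{-n\|a\|_n-o(v_n)\}.\tag{7}
$$

*Step 2: the case (B).* Here $|Z|\le CT$, so on $\Gamma$ the argument of $f_n$ is within $C\delta$ of $a$. Apply Lemma 2(c) with a $\lambda$ that attains $\|a\|_n$. It gives $h_n(a)\le\exp\{-n\|a\|_n+C\delta v_n+o(v_n)\}$. Together with (7), this settles the case. From now on assume (W).

*Step 3: a moment of $Z$.* We claim that
$$
Ee^{\theta\Phi(Z)}<\infty\quad\text{for }0<\theta<1.\tag{8}
$$
We have $N(Z)\le\int N(u)\,dG$, and the right side is infinitely divisible. Such a law integrates a locally bounded submultiplicative function if and only if its Lévy measure, restricted to $\{|x|>1\}$, does so ([23], Theorem 25.3). The function $\exp(\theta c_p|x|^\kappa)$ is of this kind.

Now $c_p(wN(y))^\kappa\le w+N(y)^p$, and $w^{-1}\le N(y)$ when $wN(y)>1$. So the relevant integral is at most
$$
\int_0^\infty e^{-(1-\theta)w}dw\int N(y)e^{\theta N(y)^p}g(y)\,dy<\infty .
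$$

*Step 4: upper bound.* Fix $\eta$, take $M$ from (5), and then take $\delta$ small. On $\Gamma$ put $z=Z/S$ and $b=(1+T/S)a-z$.

The support function of the intersection of $K_n^\circ$ with a centred ball is the infimal convolution of their support functions. So there are $\lambda\in K_n^\circ$, with $n|\lambda|\le Ms_n$, and $y\in\mathbb R^k$ such that
$$
n\lambda\cdot b=n\|b-y\|_n+Ms_n|y|.
$$
Since $|a-b-z|\le2\delta|a|$, subadditivity and (5) give
$$
J_n(a)\le n\|b-y\|_n+J_n(y)+n^\kappa\Phi(z)+J_n(a-b-z)\le n\lambda\cdot b+n^\kappa\Phi(z)+3\eta s_n .
$$
If $\Phi(z)\le\Phi(a)$, then $b$ is bounded, and Lemma 2(c) yields
$$
f_n(b)\le\exp\{-J_n(a)+n^\kappa\Phi(z)+4\eta s_n\}.
$$
If $\Phi(z)>\Phi(a)$, the same inequality follows from (6), because $J_n(a)\le n^\kappa\Phi(a)$.

Take the geometric mean of this bound and (6), with weight $(1-\delta)^2$ on the former. On $\Gamma$ we have $n^\kappa\Phi(z)\le\Phi(Z)/(1-\delta)$, so
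$$
f_n(b)\le\exp\{-(1-\delta)^2J_n(a)+(1-\delta)\Phi(Z)+4\eta s_n\}.
$$
Insert this in (4) and use (8). Letting $\delta$ and then $\eta$ tend to zero gives $\log h_n(a)\le-J_n(a)+o(s_n)$.

*Step 5: lower bound.* Restrict (4) to the event that exactly one atom of $G$ has mass $w>1$. Let $T',Z'$ be the contributions of the atoms of mass at most $1$. Change variables from the $u$-value of the large atom to the argument of $f_n$, and drop the resulting factor $((S+T'+w)/w)^k\ge1$. This gives
$$
h_n(a)\ge c\,E\int_1^\infty\frac{e^{-w}}w\,g\Big(\frac{(S+T'+w)a-SB-Z'}{w}\Big)dw.\tag{9}
$$

Let $z$ attain $J_n(a)$. It is bounded, since $\Phi(z)\le\Phi(a)$. Consider the event that $|B-(a-z)|$, $|S/n-1|$, $T'/n$ and $|Z'|/n$ are all less than $\delta$. By independence and Lemma 2(a), it has probability at least $\frac14e^{-n\|a-z\|_n}$.

On this event, for $w\le\delta n$, the numerator in (9) is $n(z+O(\delta))$. Its $N$-value is thus at most $nx$, where $x\triangleq N(z)+C\delta$. Also $g(y)\ge c_\delta\exp\{-(1+\delta)N(y)^p\}$ for all $y$. The minimizer $w_0$ of $w+(nx/w)^p$ is of order $n^\kappa$. Integrating over $[w_0,w_0+1]$, we obtain
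$$
h_n(a)\ge c_\delta n^{-1}\exp\{-n\|a-z\|_n-(1+\delta)c_p(nx)^\kappa\}.
$$
Hence $\log h_n(a)\ge-J_n(a)-o(n^\kappa)$. For any fixed $\chi>0$, this suffices for those $n$ with $v_n\ge\chi n^\kappa$.

For the remaining $n$, note that $n^\kappa\Phi(z)\le J_n(a)\le Cv_n$. Therefore
$$
0\le n\|a\|_n-J_n(a)\le v_n|z|\le Cv_n(v_n/n^\kappa)^{1/\kappa}.\tag{10}
$$
So if $v_n<\chi n^\kappa$ and $\chi<1$, then (7) gives the lower bound with error $(C\chi^{1/\kappa}+o(1))s_n$. Let $\chi\to0$. $\square$

For $\sigma$ and $A$ as above, define the posterior of the moment, conditioned on the model, by
$$
\pi_n^\sigma(da)\propto h_n(a)\,\sigma(da).
$$
For Lebesgue measure on $A$ this is elementary conditioning. A measure on a curve or a surface gives conditioning on estimating equations; cf. [3], [14].

**Unbounded $L$CoLT.** *Assume (U), and let $A$ be the compact support of $\sigma$.*

(i) *Under (B) or (W), almost surely, $\pi_n^\sigma\{J_n>\min_AJ_n+\epsilon s_n\}\to0$ for every $\epsilon>0$.*

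(ii) *Assume (W) and $E|U_1|^{p+1}<\infty$. Then, almost surely, $n^{-\kappa}\log h_n\to-c_pN^\kappa$ uniformly on bounded sets, and $\pi_n^\sigma(O)\to1$ for every open set $O$ containing $\arg\min_AN$.*

*Proof.* Part (i) follows by applying the first formula of $L$ST to the numerator and the second to the normalizing constant.

In (ii), $R_n=o(n^{1/(p+1)})$ almost surely, so $M_n\triangleq n^{1-\kappa}/R_n\to\infty$ and eventually $s_n=n^\kappa$. By (1),
$$
\min_z\{M_n|a-z|+\Phi(z)\}\le n^{-\kappa}J_n(a)\le\Phi(a).
$$
Since $\Phi$ is uniformly continuous, the left side tends to $\Phi(a)$ uniformly on bounded sets. Apply $L$ST and (i). $\square$

In case (ii) the data locate the true moment, but the base measure alone decides in which geometry it is projected on the model.

## 5. Application to Criterion Choice Problem

### 5.1 What EL selects, and when the posterior agrees

Say that the sample has *limit shape* $K$, at a deterministic scale $b_n$, if $K_n/b_n\Rightarrow K$ in the Hausdorff metric. Here $K$ is a possibly random compact convex set with $0$ in its interior. There are two standard cases.

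*Weibull-type tails* (cf. [5]). Let $U_1$ have a density whose negative logarithm is asymptotic to $N_0(y)^\gamma$, for a gauge $N_0$ and $\gamma>0$. Put $b_n=(\log n)^{1/\gamma}$ and $K=\{N_0\le1\}$. Then the set $\{U_i/b_n:i\le n\}$ converges to $K$ almost surely. Indeed, $P(N_0(U_n)>(1+\epsilon)b_n)$ is summable. Also, each closed ball in the interior of $K$ contains $U_1/b_n$ with probability at least $n^{-1+c}$. The Borel–Cantelli lemma gives both inclusions.

*Regularly varying tails* (cf. [4]). Let $nP(U_1/b_n\in\cdot)\to\mu$ on $\mu$-continuity sets bounded away from $0$. Assume that $\mu$ is finite on such sets, has full support, and is homogeneous of degree $-\tau$ with $\tau>1$. Then $b_n=n^{1/\tau+o(1)}$, and the points $U_i/b_n$ converge to a Poisson process of intensity $\mu$ ([20], Proposition 3.21). The limit shape is the convex hull of that process, since points within $\epsilon$ of $0$ change a hull containing $0$ by at most $\epsilon$. It has $0$ in its interior, because every open orthant has infinite $\mu$-measure.

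Call a point $a$ of a rare $A$ *visible* if $ta\notin A$ for $0\le t<1$.

**Selection Theorem.** *Assume (U). Let $A$ be closed and rare, and let the sample have limit shape $K$.*

(i) *If $K$ is non-random and $K_n/b_n\to K$ almost surely, then the distance from $\hat a_n$ to $\arg\min_A\|\cdot\|_K$ tends to $0$ almost surely.*

(ii) *If $\|\cdot\|_K$ has almost surely a unique minimizer $a_K$ on $A$, then $\hat a_n\Rightarrow a_K$.*

(iii) *For regularly varying tails as above, almost surely every visible point of $A$ is a limit point of $(\hat a_n)$.*

(iv) *Let $A$ be the compact support of $\sigma$. Assume (B), or (W) with $b_n/n^{1/(p+1)}\to\infty$. Then $\sup_A|\log h_n+\ell_n|=o_P(n/b_n)$. If also the hypothesis of (ii) holds, then $\pi_n^\sigma\{|a-\hat a_n|>\epsilon\}\to0$ in probability for every $\epsilon>0$.*

*Proof.* Put $C_n=K_n/b_n$. The ratios $b_n/\rho_n$ and $R_n/b_n$ are tight. Comparing (2) with the value of $\ell_n$ at a fixed point of $A$ shows that $\hat a_n$ is tight. The Gauge Theorem then gives
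$$
\|\hat a_n\|_{C_n}\le\min_A\|\cdot\|_{C_n}+o_P(1).\tag{11}
$$
The map $(C,a)\mapsto\|a\|_C-\min_A\|\cdot\|_C$ is continuous at bodies having $0$ in their interior. So in any subsequential limit in law of $(C_n,\hat a_n)$, the second coordinate minimizes the gauge of the first over $A$. This proves (ii). In case (i) the same argument applies pathwise.

(iii) Let $a_0$ be visible and let $O$ be an open neighbourhood of it. The segment $[0,a_0]$ misses the closed set $A\setminus O$, and so does some bounded open convex neighbourhood $O'$ of the segment.

With positive probability, the Poisson process has no points outside $O'$ and has points near all vertices of a small simplex around $a_0$. So, for some $\eta>0$, $K$ belongs with positive probability to the open set
$$
\mathcal O\triangleq\{C:\ C\subset O',\ \{|x|\le\eta\}\subset\operatorname{int}C,\ \|a_0\|_C<1-\eta\}.
$$
Hence the event that $C_n\in\mathcal O$ infinitely often has positive probability. By the Hewitt–Savage law it has probability one.

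Along such $n$, the Gauge Theorem gives $(b_n/n)\ell_n(a_0)\le1-\eta+o(1)$. By (2), $(b_n/n)\ell_n\ge1-o(1)$ on $A\setminus O$. Thus $\hat a_n\in O$ infinitely often. Apply this to those members $O$ of a countable base that contain a visible point.

(iv) Under (W), $v_n/n^\kappa\to0$ in probability. The first claim follows from $L$ST, (10) and the Gauge Theorem; under (B), (10) is not needed. By $L$CoLT(i), a draw $a_n'$ from $\pi_n^\sigma$ also satisfies (11). So every subsequential limit in law of $(C_n,\hat a_n,a_n')$ is $(K,a_K,a_K)$. $\square$

**Example 1.** Let $k=2$, and let $A$ be a compact segment of the line $\{(\Delta,\theta):\theta\in\mathbb R\}$, with $\Delta>0$. This is the model of a common mean, in rotated coordinates, when the two true means differ. Let the image of the base measure be Gaussian with covariance $\Sigma_H$, and put $\theta_H=\Delta(\Sigma_H)_{21}/(\Sigma_H)_{11}$. This value minimizes $N$ on the line.

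For a spherical Student source with $\tau$ degrees of freedom, $\mu$ has density proportional to $|y|^{-2-\tau}$. The gauge is minimized on the line at $\Delta Y/Y_1$, where $Y$ is the Poisson point with the largest first coordinate. The coordinates $y_1$ and $x=y_2/y_1$ factorize $\mu$, and $x$ has density proportional to $(1+x^2)^{-(\tau+2)/2}$. Table 1 follows; its entries are to be truncated to the segment.

*Table 1. Limits of the selected $\theta$. Here $t_{\tau+1}$ is a Student variable.*

| Spherical true source | EL | Conditioned posterior |
|---|---|---|
| Gaussian | $0$ | $\theta_H$ |
| Student, $\tau>3$ | $\Delta\,t_{\tau+1}/\sqrt{\tau+1}$, in law | $\theta_H$ |
| Student, $1<\tau<3$ | $\Delta\,t_{\tau+1}/\sqrt{\tau+1}$, in law | follows EL |

**Example 2 (invalid instruments).** Let the letter $(\zeta,x,y)\in\mathbb R^k\times\mathbb R^2$ be centred, nondegenerate and Gaussian. Let $\psi=\zeta\,(y-\theta x)$, with $\theta$ in a compact set. Write $\varrho(\theta)$ for the multiple correlation of $y-\theta x$ with $\zeta$, and $\ell_n(\theta)$ for minus the log empirical likelihood ratio. Then almost surely, uniformly in $\theta$,
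$$
\frac{\log n}{n}\,\ell_n(\theta)\to\frac{\varrho(\theta)}{1-\varrho(\theta)}.
$$

To see this, standardize $\zeta$ and $\varepsilon=y-\theta x$, and rotate so that $E\zeta\varepsilon=(\varrho,0,\dots,0)$. At scale $2\log n$, the limit shape is the convex hull of the values of $\zeta\varepsilon$ on the covariance ellipsoid. It is invariant under sign changes of coordinates $2,\dots,k$. So its section by the first axis equals its projection on that axis, which is $[-(1-\varrho)/2,(1+\varrho)/2]$. The Corollary gives the formula.

Thus, if $\varrho$ has a unique minimizer, EL converges to it. The same criterion defines the population value of limited information maximum likelihood.

### 5.2 The rate of convergence

**Rate Theorem.** *Let $U_1$ be Gaussian with nonsingular covariance $\Sigma$, and give $\mathbb R^k$ the inner product $x^\top\Sigma^{-1}y$. Let $A$ be an affine subspace of codimension $d$, $1\le d<k$, at distance $\Delta>0$ from $0$. Let $a^*$ be its point nearest to $0$. Then*
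$$
\sqrt{2\log n}\,(\hat a_n-a^*)\Rightarrow\Delta\,(D_1^2+\dots+D_d^2)^{1/2}\,\xi .
$$
*Here $D$ is uniform on the simplex of probability vectors of length $d$, and $\xi$ is an independent standard Gaussian vector in $A-a^*$.*

*Proof.* By a linear change of variables, $U_i=(V_i,\xi_i)$ is standard Gaussian in $\mathbb R^d\times\mathbb R^{k-d}$, and $A=\{\Delta e\}\times\mathbb R^{k-d}$ with $|e|=1$. The optimal weights maximize $\prod q_i$ subject to $\sum q_iV_i=\Delta e$, so they are independent of the $\xi_i$. Hence $\hat a_n-a^*=\sum q_i\xi_i$ has the law of $(\sum q_i^2)^{1/2}\xi$.

Put $b=\sqrt{2\log n}$. It remains to show that $b^2\sum q_i^2\Rightarrow\Delta^2\sum D_j^2$. By rotation invariance we may take $e$ uniform on the sphere and independent of the data. Below, $K_n,\rho_n,R_n$ refer to the $V_i$, and all bounds hold with probability tending to one. Put $\omega=\sqrt{\log b}/b$.

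*Step 1: the hull.* We have
$$
b^2-C\log b\le\rho_n^2\le R_n^2\le b^2+C\log b.\tag{12}
$$
The upper bound is a union bound. For the lower bound, the maximum of the sample in a fixed direction is below $(b^2-4\log b)^{1/2}$ with probability at most $e^{-cb}$. Apply this on a $b^{-2}$-net of the sphere, which has $b^{O(1)}$ points.

Almost surely each facet $F$ of $K_n$ is a simplex with $d$ vertices. Write its hyperplane as $\{\lambda_F\cdot x=1\}$. We claim that
$$
\lambda_F\cdot V_i\le1-n^{-1/4}\quad\text{whenever $V_i$ is not a vertex of $F$.}\tag{13}
$$
By (12), a violation involves $d+1$ points in the region $\{b^2-C'\log b\le|x|^2\le4b^2\}$. The expected number of $(d+1)$-tuples in this region is $b^{O(1)}$. Given $d$ of the points and the direction of the last, a violation confines the last radius to an interval of length $O(bn^{-1/4})$. The conditional density of that radius is $O(b)$. A union bound proves (13).

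*Step 2: the facet in direction $e$.* Let the ray through $e$ leave $K_n$ at the point $x_e$ of the facet $F$. Given the data and $F$, the point $x_e$ has density proportional to $|x|^{-d}$ on $F$. Since $R_n/\rho_n\to1$, its vector $D^{(n)}$ of barycentric coordinates converges in law to $D$.

Let $d\ge2$. By (12), all facets have diameter $O(\sqrt{\log b})$. Their expected number is $O((\log n)^{(d-1)/2})=O(b^{d-1})$; see [19]. So the facets that have an altitude below $b^{-1/2}$ have total area $o_P(b^{d-1})$, and hence total solid angle $o_P(1)$. We may therefore assume that the barycentric coordinates of $F$ are $b^{1/2}$-Lipschitz on its hyperplane.

The map $x\mapsto x/(\lambda_F\cdot x)$ is $O(b)$-Lipschitz near $e$, and $\omega b^{1/2}\to0$. As the coordinates of $D$ are almost surely positive, we obtain:

$(*)$ *A ray with direction $e+O(\omega/b)$ meets $F$, at a point with barycentric coordinates $D^{(n)}+o(1)$.*

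For $d=1$ this is trivial.

*Step 3: the weights.* By the Lagrange conditions, $1/q_i$ is an affine function of $V_i$. This function is positive on $K_n$, which contains $0$. So, for some $\lambda\in K_n^\circ$,
$$
nq_i=\frac{1-\Delta\lambda\cdot e}{1-y_i},\qquad y_i\triangleq\lambda\cdot V_i,\qquad|\lambda|=O(1/b).
$$
An index with $y_i>0.9$ has $|V_i|\ge0.9\rho_n$, and there are at most $n^{1/5}$ of these. Let $\mathcal T\triangleq\{i:y_i>1-n^{-1/2}\}$. The indices with $y_i>0.9$ outside $\mathcal T$ have total weight $O(n^{-3/10})$.

For $y_i\le0.9$, expand $(1-y_i)^{-1}=1+y_i+O(y_i^2)$. The sample mean and second moment matrix are $O_P(n^{-1/2})$ away from $0$ and the identity. So these indices contribute $\lambda+O(b^{-2})$ to $\sum q_iV_i$. Consequently
$$
z\triangleq\sum_{\mathcal T}q_iV_i=\Delta e-\lambda+O(b^{-2}),\qquad\sum_{i\notin\mathcal T}q_i^2=o(b^{-2}).\tag{14}
$$

For $i\in\mathcal T$, the cosine of the angle between $V_i$ and $\lambda$ is at least $(1-n^{-1/2})\rho_n/R_n=1-O(\omega^2)$. Hence the angle between $z$ and $\lambda$ is $O(\omega)$, so $\lambda=|\lambda|z/|z|+O(\omega/b)$. By (14), $|z|\to\Delta$ and $z/|z|=e+O(\omega/b)$. By $(*)$, the ray through $z$ meets $F$.

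Put $m=\sum_{\mathcal T}q_i$ and $x=z/m\in K_n$. Then
$$
\lambda_F\cdot x=\|x\|_n\ge\lambda\cdot x\ge1-n^{-1/2}.
$$
Thus $|x|\sim b$ and $m\sim\Delta/b$. By (13), the indices in $\mathcal T$ that are not vertices of $F$ carry a fraction at most $n^{-1/4}$ of $m$. Removing them and renormalizing moves $x$ by $O(bn^{-1/4})$, to a point of $F$ with direction $e+O(\omega/b)$.

By $(*)$, the weights of the vertices of $F$ are $m(D^{(n)}+o(1))$. With (14), this gives $b^2\sum q_i^2=\Delta^2\sum_j(D_j^{(n)})^2+o_P(1)$. $\square$

So in this setting the leading error of EL comes from exactly $d$ observations, however large the sample.

## 6. EndNotes

1) The questions, and the names $L$ST and $L$CoLT, come from [11]. The large deviation principles for Dirichlet posteriors in [9] and [6] have speed $n$ and concern compact alphabets. The vanishing of the rate in Section 3 is the phenomenon of Bahadur and Savage [1]. The importance of unobserved letters for constrained likelihood on finite alphabets is shown in [13].

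2) The closest work on EL is [24] and [10]. Ghosh and Chaudhuri [10] found that a fixed false constraint makes the EL weights degenerate. They obtained the location and mass of the exceptional weights, and the anomalous size of the likelihood ratio. The Gauge Theorem is a multivariate form of the last effect, uniform in the constraint and free of tail regularity. The uniformity is what gives access to the estimator.

3) The exponential bound (3) is standard in the analysis of Dirichlet sampling [21]. One-dimensional lower bounds obtained by loading the largest observation appear in [2]. Step 5 of $L$ST uses the single large jump principle; cf. [15]. The limit shapes and the facet count are classical [4], [5], [19].

4) Under a Weibull-type base measure of exponent $p$, the scale $n^{1/(p+1)}$ separates two regimes. If the sample has a limit shape at a larger scale, the posterior follows EL. If the sample stays at a smaller scale, the posterior follows the gauge of the prior. $L$ST covers the transition as well. Example 1 shows that the agreement between EL and Bayes proposed in [12] does not extend to Dirichlet priors with unbounded constraints, even for Gaussian data.

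5) Assumption (U) excludes constraints bounded on one side, such as a second moment. If the tails differ greatly between directions, the remainder in the Gauge Theorem or in $L$ST may exceed the main term for some $a$. The exact rate of EL is obtained only for Gaussian data and affine models. These cases are left open.
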